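\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{nota}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
Hossain and Bhattacharya showed that every symmetric decomposable quantum multigraph is the confusability multigraph of a completely positive map. We study when this map can be chosen to be a quantum channel. For all finite dimensional input and output algebras we give a necessary and sufficient condition, and we classify the pairs of algebras for which it reduces to reflexivity. Our main result is a sharp threshold for full matrix algebras. If the input dimension $n$ and the output dimension both tend to infinity, at arbitrary relative speed, then a uniformly random symmetric decomposable multigraph $V$ comes from a channel with high probability when $\dim V\geq(2+\eps)n^2$. When $\dim V\leq(2-\eps)n^2$, with high probability it does not even contain the multigraph of a channel. Reflexivity already holds almost surely at $\dim V=n^2$.
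\end{abstract}

\title[Realizing quantum multigraphs by channels]{Realizing quantum multigraphs by channels: a criterion and a sharp threshold for random multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{\textbf{Introduction}}
Zero-error communication over a quantum channel is governed by its confusability graph, an operator system which can be viewed as a quantum relation on the input algebra (\cite{DSW13}, \cite{Wea12}). In finite dimensions the inverse problem for these graphs has a simple answer: every symmetric reflexive quantum relation is the confusability graph of a channel (lemma 2 of \cite{Dua09}, proposition 3.12 of \cite{Ver24}). In these constructions one is free to choose the output system.

Hossain and Bhattacharya \cite{HB26} attached to a completely positive (CP) map $\Phi:M\to N$, with $M\subseteq B(H)$, a finer invariant which remembers the output. This is the quantum confusability multigraph $\tilde S_\Phi\subseteq B(H)\otimes N^{op}$. For a classical channel it has one edge from $x_1$ to $x_2$ for each output that both inputs can produce, and its dimension is the number of edges. Their main result (theorem 5.7 of \cite{HB26}) says that every symmetric decomposable multi-relation is the confusability multigraph of a CP map. That map need not preserve the trace.

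The purpose of this article is to decide when the CP map can be replaced by a channel. Classically it is enough that every vertex carries a loop, since one can then normalize the transition weights. The quantum normalization multiplies the Kraus operators $E_i$ by $(\sum_iE_i^*E_i)^{-1/2}$, and this usually changes the multigraph. Theorem \ref{criterion} gives the missing condition for all finite dimensional $M$ and $N$. Proposition \ref{reflexive} shows that it can be replaced by reflexivity, the quantum form of having all loops, exactly when $M$ is commutative or $\dim N\leq2$.

The exact condition is a semidefinite feasibility problem. Our main result (theorem \ref{main}) is that, for most multigraphs on large matrix algebras, this problem is decided by the number of edges. Let $M=B(\CC^n)$ and $N=B(\CC^m)$. The symmetric decomposable multi-relations $V$ of dimension $k^2$ form a Grassmannian, and we draw $V$ from its invariant measure. Suppose $0<\eps\leq1/4$ and $\min(m,n)\geq C\eps^{-9}$, where $C$ is an absolute constant. We prove that, with probability at least $1-Ce^{-n}$,
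\begin{align*}
k\geq(\sqrt2+\eps)n\quad&\Longrightarrow\quad V=\tilde S_\Phi\ \text{ for some channel }\Phi:M\to N,\\
k\leq(\sqrt2-\eps)n\quad&\Longrightarrow\quad V\supseteq\tilde S_\Phi\ \text{ for no channel }\Phi:M\to N.
\end{align*}
Thus the theorem of Hossain and Bhattacharya holds with a channel for almost all of these multigraphs once $\dim V$ exceeds $(2+o(1))\dim M$, and the constant $2$ is optimal. No relation between $m$ and $n$ is assumed. In the range $n\leq k\leq(\sqrt2-\eps)n$ a typical multigraph supports no channel at all, although its underlying single-edged graph is complete. The threshold extends blockwise to input algebras whose blocks are all large. We prove it only when the output algebra is a full matrix algebra.

The question of which quantum relations underlie channels was considered by Verdon \cite{Ver24} in a covariant setting, and Daws \cite{Daw26} raises several open problems on the relations that arise from given classes of CP maps. Our exact criterion is an elementary separation argument, of the same kind as the quantum Strassen theorem (\cite{ZYYY18}, \cite{FGZ19}). We know of no earlier determination of the threshold.

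The factor $2$ is the one predicted by conic geometry for a semidefinite program with independent Gaussian constraints (\cite{Gor88}, \cite{ALMT14}). The closest results for a non-Gaussian program concern ellipsoid fitting. There the approximate problem was compared with a Gaussian one by Bandeira and Maillard \cite{BM25}, and the exact threshold was established recently (\cite{MW26}, \cite{KS26}, \cite{CPTX26}). Splitting a certificate and making only its spread-out part Gaussian, as we do, is also a main step of \cite{MW26}. In ellipsoid fitting the constraints are independent. Here the $n^2$ constraints are built from only $n$ independent Gaussian blocks, and those theorems do not apply. We make the comparison by integration by parts, in the spirit of \cite{NPV14}, and control the error by a quantum expander bound. To allow $m$ to be much smaller than $n$, we prove a trace norm analogue of the $\ell_1$ isometry property of lossless expanders (\cite{BGIKS08}).

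The article is organized as follows. Section \ref{prelim} collects what we need about multi-relations and Gaussian matrices. Section \ref{exact} contains the exact criterion and the comparison with reflexivity. In Section \ref{random} we study a random CP map, and in Section \ref{comparison} we compare it with a Gaussian operator. The threshold is proved in Section \ref{threshold}.

\section{\textbf{Preliminaries on Multi-relations and Gaussian Matrices}}\label{prelim}
All Hilbert spaces are finite dimensional, inner products are linear in the second variable, and traces are not normalized. We write $\theta_{\xi,\eta}$ for the operator $\langle\eta,\cdot\rangle\xi$. A channel is a trace preserving CP map.

\subsection*{Multi-relations:}
Let $M=\bigoplus_aB(H_a)$ and $N=\bigoplus_bB(K_b)$ act on $H=\bigoplus_aH_a$ and $K=\bigoplus_bK_b$, and identify $N^{op}$ with $\bigoplus_bB(\overline{K_b})$. A multi-relation, or multigraph, is a subspace $V\subseteq B(H)\otimes N^{op}$ which is a bimodule over $M'\otimes1$ and is stable under multiplication by the center of $1\otimes N^{op}$. Its underlying single-edged graph is $(id\otimes\tr)(V)$. We call $V$ \textbf{reflexive} if this graph contains $1$.

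\begin{nota}
For $E\in B(H,K)$ put $\hat E=\sum_jE^*f_j\otimes\overline{f_j}\in H\otimes\overline K$, where $(f_j)$ is an orthonormal basis of $K$. This is the vector $vec(E^*)$ of \cite{HB26}, and
\[
(id\otimes\tr)(\theta_{\hat E,\hat F})=E^*F.
\]
Given subspaces $\cK_{ab}\subseteq B(H_a,K_b)$, put $\cK_b=\bigoplus_a\cK_{ab}$, $\cK=\bigoplus_b\cK_b$ and
\[
V_\cK=\bigoplus_b\operatorname{span}\{\theta_{\hat E,\hat F}\mid E,F\in\cK_b\}.
\]
\end{nota}

We use two facts from \cite{HB26}. First, the symmetric decomposable multi-relations are exactly the spaces $V_\cK$ (proposition 5.6 and its proof). The reader may take this as the definition. Second, a CP map $\Phi:M\to N$ has Kraus operators $E_i$, each lying in some $B(H_a,K_b)$, and $\tilde S_\Phi=V_\cK$ for $\cK=\operatorname{span}\{E_i\}$ (theorem 3.16).

The space $V=V_\cK$ is a C* algebra. Its unit $1_V$ is the projection onto $\hat\cK=\{\hat E\mid E\in\cK\}$ and lies in $M\otimes N^{op}$. In particular $V_\cK\subseteq V_{\cK'}$ if and only if $\cK\subseteq\cK'$.

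\subsection*{Gaussian matrices:}
The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert Schmidt and trace norms. The Hermitian $q\times q$ matrices form a Euclidean space $\HH_q$ of dimension $q^2$, with $\langle X,Y\rangle=\tr(XY)$. A Ginibre matrix has independent complex Gaussian entries with mean $0$ and $\E|g|^2=1$. The letters $C,c$ denote positive absolute constants which may change from line to line.

The first three facts below are standard (see chapters 5 and 6 of \cite{AS17}). The last is Gordon's comparison inequality (\cite{Gor88}; see also \cite{TOH15}).
\begin{itemize}
\item[(G1)] For a standard real or complex Gaussian vector and a locally Lipschitz function $F$, we have $\operatorname{Var}F\leq\E\|\nabla F\|_2^2$. If $F$ is $1$-Lipschitz, then $\PP(F\geq\E F+t)\leq e^{-t^2/2}$. If $\PP(A)\geq1/2$, the distance to $A$ is at least $t$ with probability at most $e^{-t^2/2}$.
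\item[(G2)] For $d\geq d'$, the singular values of a $d\times d'$ Ginibre matrix are all within $C(\sqrt{d'}+t)$ of $\sqrt d$ with probability at least $1-2e^{-t^2}$. A real standard Gaussian $d\times d'$ matrix has expected norm at most $\sqrt d+\sqrt{d'}$. A standard Gaussian vector $g\in\HH_q$ satisfies $\|g\|\leq\frac52\sqrt q$ with probability at least $1-Ce^{-cq}$.
\item[(G3)] For $0<\eta\leq1$, any subset of the unit ball of a $d$-dimensional real normed space contains an $\eta$-net with at most $(3/\eta)^d$ points.
\item[(G4)] Let $\cZ,\cW$ be nonempty compact subsets of two Euclidean spaces, and let $\psi$ be continuous on $\cZ\times\cW$. Let the matrix $\Gamma_0$, the vectors $g,h$ and the scalar $\gamma$ be independent, real and standard Gaussian. Then
\begin{multline*}
\E\min_{Z\in\cZ}\max_{W\in\cW}\big[\langle W,\Gamma_0Z\rangle+\gamma\|Z\|_2\|W\|_2+\psi(Z,W)\big]\\
\geq\E\min_{Z\in\cZ}\max_{W\in\cW}\big[\|Z\|_2\langle g,W\rangle+\|W\|_2\langle h,Z\rangle+\psi(Z,W)\big].
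\end{multline*}
\end{itemize}

\section{\textbf{Multigraphs of Trace Preserving Maps}}\label{exact}
\begin{thm}\label{criterion}
A multi-relation $V\subseteq B(H)\otimes N^{op}$ is the confusability multigraph of a channel $M\to N$ if and only if it is symmetric and decomposable, and every self adjoint $x\in M$ satisfies
\begin{equation}\label{star}
1_V(x\otimes1)1_V\geq0,\ \ \tr x\leq0\quad\Longrightarrow\quad1_V(x\otimes1)1_V=0,\ \ \tr x=0.
\end{equation}
\end{thm}
\begin{proof}
We may assume $V=V_\cK$. Put $\mathcal A=1_V(M\otimes N^{op})1_V$. If the Kraus operators $E_i$ of a CP map span $\cK$, then $D=\sum_i\theta_{\hat E_i,\hat E_i}$ is positive and invertible in $\mathcal A$. Every such $D$ arises in this way, by diagonalizing its blocks. The map is a channel exactly when $(id\otimes\tr)(D)=1$.

These operators $D$ form the relative interior of the positive cone $\mathcal A^+$, and linear maps commute with taking relative interiors of convex sets (theorem 6.6 of \cite{Roc70}). So a channel exists if and only if $1$ is in the relative interior of the cone $\mathcal Q=(id\otimes\tr)(\mathcal A^+)\subseteq M$.

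By proper separation (theorem 11.3 of \cite{Roc70}), this fails if and only if some functional $\tr(x\,\cdot)$, with $x=x^*\in M$, is nonnegative on $\mathcal Q$, nonpositive at $1$, and not identically zero on $\mathcal Q\cup\{1\}$. For $D\in\mathcal A$ we have
\[
\tr\big(x\,(id\otimes\tr)(D)\big)=\tr\big(1_V(x\otimes1)1_V\,D\big).
\]
Hence such an $x$ is precisely a counterexample to \eqref{star}.
\end{proof}

\begin{rem}\label{split}
The multigraph $V_\cK$ comes from a channel if and only if, for every $a$, the space $\bigoplus_b\cK_{ab}$ is spanned by the Kraus operators of a channel $B(H_a)\to N$. Reflexivity, which reads $1\in\operatorname{span}\cK^*\cK$, can also be checked on each $H_a$ separately.
\end{rem}

The multigraph of a channel is always reflexive. The converse holds only in the following cases.

\begin{prop}\label{reflexive}
Every reflexive symmetric decomposable multi-relation in $B(H)\otimes N^{op}$ comes from a channel $M\to N$ if and only if $M$ is commutative or $\dim N\leq2$.
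\end{prop}
\begin{proof}
By remark \ref{split} it suffices to treat $M=B(\CC^n)$. If $n=1$, reflexivity means $\cK\neq0$, and we can rescale any Kraus operators spanning $\cK$.

Let $N=\CC^2$, and let $P_b$ be the projection onto $\cK_b^*\subseteq B(\CC,H)=H$. The case $N=\CC$ is included by taking $P_2=0$. Reflexivity gives $1=P_1A_1P_1+P_2A_2P_2$ for some $A_1,A_2$, whence $(1-P_1)(1-P_2)=0$. So $P_1$ and $P_2$ commute. The two operators $P_b-\frac12P_1P_2$ are positive, have the same ranges as the $P_b$, and add up to $1$. Their spectral decompositions give the required Kraus operators.

Now let $n\geq2$ and $\dim N\geq3$. Write $e_i$ and $e_{ij}$ for the basis vectors and matrix units of $\CC^n$. If some $K_b$ contains orthonormal vectors $f_1,f_2$, let $\hat\cK$ have the orthogonal basis
\[
e_1\otimes\overline{f_2},\qquad e_1\otimes\overline{f_1}+e_2\otimes\overline{f_2},\qquad e_i\otimes\overline{f_1}\quad(3\leq i\leq n),
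\]
and let $x=e_{11}-e_{22}$. Otherwise there are unit vectors $f_1,f_2,f_3$ in three different blocks. Then take the basis
\[
(e_1+e_2)\otimes\overline{f_3},\qquad e_1\otimes\overline{f_1},\qquad e_i\otimes\overline{f_2}\quad(2\leq i\leq n),
\]
and let $x=e_{12}+e_{21}$. In both cases the operators $(id\otimes\tr)(\theta_{\zeta,\zeta})$, for the basis vectors $\zeta$ other than the first, add up to $1$. So $V_\cK$ is reflexive. The matrix $\langle\zeta,(x\otimes1)\zeta'\rangle$ has a positive first diagonal entry and no other nonzero entry. As $\tr x=0$, condition \eqref{star} fails.
\end{proof}

\section{\textbf{A Random Completely Positive Map}}\label{random}
In this section and the next, $m$ and $n$ exceed a large absolute constant, and $n\leq p,q\leq2n$. Let $G_1,\dots,G_m$ be independent $q\times p$ Ginibre matrices. For $Z\in B(\CC^p)$ define
\[
\Psi(Z)=\sum_{j=1}^mG_jZG_j^*,\qquad TZ=\frac{\Psi(Z)-m\tr(Z)1}{n\sqrt m}.
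\]
Then $\E\,TZ=0$, and for Hermitian matrices Wick's formula gives
\begin{equation}\label{cov}
\E\,\langle W,TZ\rangle\langle W',TZ'\rangle=n^{-2}\langle W,W'\rangle\langle Z,Z'\rangle.
\end{equation}
We write $\|T\|$ for the norm of $T:B(\CC^p)\to B(\CC^q)$ with respect to the Hilbert Schmidt norms. The bound on $\|T\|$ below is a known quantum expander estimate (\cite{HT99}, \cite{Pis14}). We recall the argument.

\begin{lem}\label{norms}
We have $\E\|T\|\leq C$. There is an event $\Omega_0$ of probability at least $1-3e^{-n}$ on which $\|\sum_jG_j^*G_j\|\leq1.01mq$ and, for all $Z\in\HH_p$,
\begin{equation}\label{upper}
\|TZ\|_1\leq C\sqrt n\|Z\|_2,\qquad\|TZ\|_1\leq C\sqrt m\|Z\|_1,\qquad|\tr TZ|\leq C\|Z\|_1.
\end{equation}
\end{lem}
\begin{proof}
Let $G'$ be an independent copy of $G=(G_j)$, and put $S_{G,G'}(Z)=\sum_jG_jZG_j'^*$. The operator $n\sqrt m\,T$ is the conditional expectation, given $G$, of
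\[
S_{G,G}-S_{G',G'}=S_{U,U'}+S_{U',U},\qquad U=\frac{G+G'}{\sqrt2},\quad U'=\frac{G-G'}{\sqrt2}.
\]
Since $(U,U')$ has the law of $(G,G')$, we get $\E\|n\sqrt m\,T\|^{2n}\leq2^{2n}\E\|S_{G,G'}\|^{2n}$.

For $\mathbf j=(j_1,\dots,j_{2n})$ put $w_{\mathbf j}=\E\tr(G_{j_1}^*G_{j_2}\cdots G_{j_{2n-1}}^*G_{j_{2n}})$, and let $w=w_{(1,\dots,1)}$. Wick's formula gives $0\leq w_{\mathbf j}\leq w$, and (G2) gives $w\leq(Cn)^n$. Moreover $\sum_{\mathbf j}w_{\mathbf j}=m^nw$, because $\sum_jG_j$ has the law of $\sqrt m\,G_1$. Therefore
\[
\E\|S_{G,G'}\|^{2n}\leq\E\tr\big((S_{G,G'}^*S_{G,G'})^n\big)=\sum_{\mathbf j}w_{\mathbf j}^2\leq m^n(Cn)^{2n}.
\]
Thus $\E\|T\|^{2n}\leq C^{2n}$. Hence $\E\|T\|\leq C$, and $\|T\|\leq eC$ with probability at least $1-e^{-2n}$. This gives the first bound in \eqref{upper}.

Put $\Sigma=\sum_jG_j^*G_j$. Apply (G2) to the $mq\times p$ matrix obtained by stacking the $G_j$. With probability at least $1-2e^{-n}$ it gives $\|\Sigma-mq1\|\leq Cn\sqrt m$. The other assertions follow from $\|\Psi(Z)\|_1\leq\|\Sigma\|\|Z\|_1$ and $n\sqrt m\tr TZ=\tr((\Sigma-mq1)Z)$.
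\end{proof}

\begin{nota}\label{Fnota}
For nonempty compact sets $\cZ\subseteq\HH_p$ and $\cW\subseteq\HH_q$, and a deterministic $Y\in\HH_q$, put
\[
F(Y)=\min_{Z\in\cZ}\max_{W\in\cW}\langle W,Y+TZ\rangle,\qquad f(Y)=\E F(Y).
\]
We also use the seminorm
\[
\Delta(Y)=\min_{t\in\RR}\|Y-t1\|_1=\max\{\langle W,Y\rangle\mid W\in\HH_q,\ \tr W=0,\ \|W\|\leq1\}.
\]
\end{nota}

\begin{lem}\label{conc}
Fix a projection $P$ on $\CC^p$ and $Z_0=PZ_0P\in\HH_p$. Suppose that $ZP=0$ and $\|Z\|_2\leq1$ for all $Z\in\cZ$, and that $\|W\|\leq4/\sqrt n$ for all $W\in\cW$. Then, for $t\geq C/n$,
\[
\PP\big(\Omega_0\cap\{F(TZ_0)<f(TZ_0)-t\}\big)\leq e^{-cn^2t^2}.
\]
\end{lem}
\begin{proof}
Regard $G$ as a stacked $mq\times p$ matrix. The matrix $TZ_0$ depends only on $GP$, while $F(Y)$ depends only on the independent matrix $X=G(1-P)$. We condition on $GP$, so that $Y=TZ_0$ is fixed, and write $F_X$ for $F(Y)$. For $Z\in\cZ$ we have $\langle W,\Psi(Z)\rangle=\tr((1_m\otimes W)XZX^*)$. Hence
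\begin{equation}\label{lip}
|F_X-F_{X'}|\leq\frac{4(\|X\|+\|X'\|)}{n\sqrt{mn}}\,\|X-X'\|_2.
\end{equation}
As $\E\|X\|^2\leq Cmn$, (G1) gives $\operatorname{Var}F_X\leq C/n^2$.

The event $\mathcal B=\{\|X\|^2\leq3mn\}$ contains $\Omega_0$ and depends only on $X$. By Chebyshev's inequality, $A=\mathcal B\cap\{F_X\geq f(Y)-t/2\}$ has probability at least $1/2$. By \eqref{lip}, a point of $\mathcal B$ with $F_X<f(Y)-t$ is at distance at least $cnt$ from $A$. Apply (G1) and integrate over $GP$.
\end{proof}

\subsection*{Lower bounds in trace norm:}
The next lemma holds uniformly over matrices of very small rank. Ordering the eigenvalues and summing by parts is borrowed from \cite{BGIKS08}. A regularized Gram determinant takes the place of the count of collisions used there.

\begin{lem}\label{lossless}
There are an absolute constant $c_0\in(0,1/2)$ and an event $\Omega_1\subseteq\Omega_0$ of probability at least $1-5e^{-n}$ on which
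\[
\Delta(TZ)\geq\tfrac12\sqrt m\,\|Z\|_1\qquad\text{for all $Z\in\HH_p$ of rank at most $c_0n/m$.}
\]
\end{lem}
\begin{proof}
Let $\eta=10^{-3}$ and $c_0=\eta^2/9$. For an integer $1\leq t\leq c_0n/m$ and an isometry $v:\CC^t\to\CC^p$ with columns $v_i$, put
\[
A_i=q^{-1/2}[G_1v_i,\dots,G_mv_i],\qquad A(v)=[A_1,\dots,A_t].
\]
Let $\sigma_1,\dots,\sigma_{tm}$ be the singular values of $A(v)$. The number $d(v)=(\sum_l(\sigma_l-1)^2)^{1/2}$ is the Hilbert Schmidt distance from $A(v)$ to the set of isometries.

\noindent\textbf{Claim:} On $\Omega_0$, outside an event of probability at most $2e^{-n}$, we have $d(v)\leq\eta\sqrt{tm}$ for all $t$ and $v$.

\noindent\textbf{Proof of claim:} For fixed $v$, the matrix $\sqrt q\,A(v)$ is Ginibre. So
\[
\E\,d(v)^2\leq\E\|A(v)^*A(v)-1\|_2^2=(tm)^2/q\leq c_0tm.
\]
By (G1), $d(v)\leq\frac23\eta\sqrt{tm}$ except with probability $e^{-cntm}$. On $\Omega_0$ we have $\|A(v)-A(v')\|_2\leq2\sqrt{tm}\,\|v-v'\|$. By (G3), the isometries have an $\eta/6$-net of size at most $e^{Cnt}$. Since $m$ is large, a union bound gives total failure probability at most $\sum_{t\geq1}e^{-nt}\leq2e^{-n}$. This proves the claim, and we let $\Omega_1$ be the resulting event.

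Write $Z=\sum_{i=1}^s\lambda_iv_iv_i^*$ with orthonormal $v_i$, $|\lambda_1|\geq\dots\geq|\lambda_s|>0$ and $s\leq c_0n/m$. Then $\Psi(Z)=q\sum_i\lambda_iA_iA_i^*$. Let $J_i:\CC^m\to\CC^{sm}$ be the inclusion of the $i$th block, and put
\[
B_i=\begin{pmatrix}A_i\\ J_i/10\end{pmatrix}.
\]
On $\Omega_0$ we have $\|A_i\|_2^2\leq1.01m$. Consequently
\begin{equation}\label{Bbounds}
\|B_i\|_2^2\leq1.02m,\qquad\|B_iB_i^*-(A_iA_i^*\oplus0)\|_1\leq0.22m.
\end{equation}
Define mutually orthogonal projections $P_i$ by requiring that $P_1+\dots+P_t$ project onto the range of $[B_1,\dots,B_t]$ for each $t\leq s$. Computing the Gram determinant of this matrix by Gram Schmidt gives
\[
\prod_{i\leq t}\det(B_i^*P_iB_i)=\prod_{l\leq tm}\big(\sigma_l^2+10^{-2}\big)\geq\exp\Big(-10\sum_{l\leq tm}|\sigma_l-1|\Big)\geq e^{-tm/100}.
\]
Here the $\sigma_l$ belong to $[A_1,\dots,A_t]$. We used that $\log(\sigma^2+10^{-2})$ is $10$-Lipschitz and positive at $\sigma=1$, and then the claim. By the inequality of arithmetic and geometric means, $\sum_{i\leq t}\|P_iB_i\|_2^2\geq0.99tm$ for every $t\leq s$. As the $|\lambda_i|$ decrease, summation by parts gives
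\[
\sum_i|\lambda_i|\,\|P_iB_i\|_2^2\geq0.99m\|Z\|_1.
\]
Pairing with the contraction $\sum_i\operatorname{sgn}(\lambda_i)P_i$, we obtain
\[
\Big\|\sum_i\lambda_iB_iB_i^*\Big\|_1\geq\sum_i|\lambda_i|\big(2\|P_iB_i\|_2^2-\|B_i\|_2^2\big)\geq0.96m\|Z\|_1.
\]
By \eqref{Bbounds}, $\|\Psi(Z)\|_1\geq\frac12mq\|Z\|_1$. Finally $\Psi(Z)$ has rank at most $sm<q/2$, so $0$ is a median of its eigenvalues. Hence $n\sqrt m\,\Delta(TZ)=\Delta(\Psi(Z))=\|\Psi(Z)\|_1$.
\end{proof}

\begin{lem}\label{fixed}
Let $L\geq1$. Fix $Y\in\HH_q$ and $Z\in\HH_p$ with $\frac14\leq\|Z\|_2\leq1$ and $\|Z\|\leq L\sqrt{m/n}$. Then $\E\,\Delta(Y+TZ)\geq c\sqrt n/L-1$.
\end{lem}
\begin{proof}
Both $\Delta$ and the law of $TZ$ are invariant under unitary conjugation, and $\Delta$ vanishes on scalars. Averaging over the conjugates of $Y$ therefore gives $\E\Delta(Y+TZ)\geq\E\Delta(TZ)$. For $X\in\HH_q$ we have $q|t|\leq|\tr X|+\|X-t1\|_1$, and so $\|X\|_1\leq2\Delta(X)+|\tr X|$. By \eqref{cov}, $\E|\tr TZ|\leq\sqrt q/n\leq2$. It remains to show that $\E\|TZ\|_1\geq c\sqrt n/L$.

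Diagonalizing $Z$ gives $n\sqrt m\,TZ=\sum_i\mu_iD_i$. Here the $\mu_i$ are the eigenvalues of $Z$, each repeated $m$ times, and $D_i=g_ig_i^*-1$ with independent standard Gaussian vectors $g_i\in\CC^q$. We have $\E D_i=0$, $\E D_i^2=q1$, $\E\tr D_i^4\leq Cq^4$ and $|\tr(D_iD_jD_iD_j)|\leq\tr(D_i^2D_j^2)$. Hence
\[
n^4m^2\,\E\tr\big((TZ)^4\big)\leq Cq^4\sum_i\mu_i^4+3q^3\Big(\sum_i\mu_i^2\Big)^2\leq CL^2m^2n^3.
\]
By \eqref{cov} and H\"older's inequality,
\[
\tfrac1{16}\leq\E\|TZ\|_2^2\leq(\E\|TZ\|_1)^{2/3}(CL^2/n)^{1/3},
\]
which gives the required bound.
\end{proof}

\section{\textbf{Comparison with a Gaussian Operator}}\label{comparison}
Let $\Gamma:\HH_p\to\HH_q$ have independent real $N(0,n^{-2})$ entries in orthonormal bases, and let it be independent of $T$. By \eqref{cov}, $\Gamma$ and $T$ have the same covariance. We keep notation \ref{Fnota}.

\begin{lem}\label{univ}
Let $0<\delta\leq1$. Suppose that $\cZ$ and $\cW$ lie in the Hilbert Schmidt unit balls, and that $\|Z\|\|W\|\leq\delta\sqrt m/n$ for all $Z\in\cZ$ and $W\in\cW$. Then, for every $Y\in\HH_q$,
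\[
\Big|f(Y)-\E\min_{Z\in\cZ}\max_{W\in\cW}\langle W,Y+\Gamma Z\rangle\Big|\leq C\delta^{1/3}.
\]
\end{lem}
\begin{proof}
Cover each of $\cZ$ and $\cW$ by at most $(3/\delta)^{4n^2}$ closed balls of radius $\delta$ centered in the set. For $\cZ$ keep the centers. For $\cW$ keep, in each ball, a point of $\cW$ maximizing $\langle W,Y\rangle$. Whatever $Y$ is, passing to these finite sets changes the two min-max values by at most $3\delta\|T\|$ and $3\delta\|\Gamma\|$. By lemma \ref{norms} and (G2), the expected change is at most $C\delta$.

For an array $x=(x_\alpha)$ indexed by the retained pairs $\alpha=(Z,W)$, and for $\beta>0$, put
\[
\phi(x)=-\frac1\beta\log\sum_Z\Big(\sum_We^{\beta x_{(Z,W)}}\Big)^{-1}.
\]
This differs from $\min_Z\max_Wx_{(Z,W)}$ by at most $8n^2\beta^{-1}\log(3/\delta)$. It is a composition of two layers of functions $\pm\beta^{-1}\log\sum_ie^{\pm\beta y_i}$. Each of these has a probability vector as gradient, and the absolute values of its second derivatives sum to at most $2\beta$. Hence $\sum_{\alpha,\alpha'}|\partial_\alpha\partial_{\alpha'}\phi|\leq4\beta$.

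Put $y_\alpha=\langle W,Y\rangle$, $\xi_\alpha=\langle W,TZ\rangle$ and $\xi'_\alpha=\langle W,\Gamma Z\rangle$. Regard $G$ as a vector in $\CC^{mpq}$. Then $\xi_\alpha=\langle G,Q_\alpha G\rangle-\tr Q_\alpha$, where $Q_\alpha$ is the self adjoint operator $(G_j)_j\mapsto(WG_jZ)_j/(n\sqrt m)$. Complex Gaussian integration by parts, $\E[\bar gu(g)]=\E[\partial u/\partial g]$, gives
\[
\E\,\xi_\alpha\psi(\xi)=\sum_{\alpha'}\E\,\langle G,Q_{\alpha'}Q_\alpha G\rangle\,\partial_{\alpha'}\psi(\xi)
\]
for every smooth $\psi$ with bounded gradient. For $\alpha'=(Z',W')$ we have
\begin{align*}
\langle G,Q_{\alpha'}Q_\alpha G\rangle&=\frac{\tr\big(W'W\,\Psi(ZZ')\big)}{n^2m}\\
&=\frac{\langle W,W'\rangle\langle Z,Z'\rangle}{n^2}+\frac{\tr\big(W'W\,T(ZZ')\big)}{n\sqrt m}.
\end{align*}
The first term is $\E\,\xi'_\alpha\xi'_{\alpha'}$. Call the second $R_{\alpha\alpha'}$. Since $\|W'W\|_2\leq\|W'\|$ and $\|ZZ'\|_2\leq\|Z\|$, we have $|R_{\alpha\alpha'}|\leq\delta\|T\|/n^2$ for all $\alpha,\alpha'$ simultaneously.

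Let $x(u)=y+\sqrt u\,\xi+\sqrt{1-u}\,\xi'$ for $0<u<1$. Integrating by parts in both $G$ and $\Gamma$, the covariance terms cancel, and
\[
\Big|\frac d{du}\E\,\phi(x(u))\Big|=\frac12\Big|\sum_{\alpha,\alpha'}\E\,R_{\alpha\alpha'}\,\partial_\alpha\partial_{\alpha'}\phi(x(u))\Big|\leq\frac{2\beta\delta}{n^2}\,\E\|T\|.
\]
With $\beta=n^2/\sqrt\delta$, the total error is at most $C\sqrt\delta\log(3/\delta)\leq C\delta^{1/3}$.
\end{proof}

\begin{defn}\label{cases}
Let $0<\eps\leq1/4$ and $n\geq4/\eps$. We consider two cases, each with closed convex cones $\cC\subseteq\HH_p$ and $\cD\subseteq\HH_q$:
\begin{itemize}
\item[(I)] $p=n$, $\ q=\lceil(\sqrt2+\eps)n\rceil$, $\ \cC=\HH_p$, $\ \cD=\{W\mid W\leq0\}$;
\item[(II)] $p=\lfloor(\sqrt2-\eps)n\rfloor$, $\ q=n$, $\ \cC=\{Z\mid Z\geq0\}$, $\ \cD=\{W\mid\tr W=0\}$.
\end{itemize}
A \textbf{certificate} is a nonzero $Z\in\cC$ such that $\langle W,TZ\rangle\leq0$ for all $W\in\cD$.
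\end{defn}
The condition on $TZ$ means $TZ\geq0$ in case (I), and $TZ\in\RR1$ in case (II). The constant $\sqrt2$ enters through the following estimate.

\begin{prop}\label{gap}
In either case let $\cW=\{W\in\cD\mid\|W\|_2\leq1,\ \|W\|\leq4/\sqrt n\}$. Let $0<\tau,\delta\leq1$. Suppose that $\cZ\subseteq\cC$, and that $\tau\leq\|Z\|_2\leq1$ and $\|Z\|\leq\frac\delta4\sqrt{m/n}$ for all $Z\in\cZ$. Then, for every $Y\in\HH_q$,
\[
f(Y)\geq\frac{\tau\eps}2-\frac{|\tr Y|}{\sqrt n}-C\delta^{1/3}-\frac Cn.
\]
\end{prop}
\begin{proof}
Let $g\in\HH_q$ and $h\in\HH_p$ be independent standard Gaussian vectors. By lemma \ref{univ} and (G4), $f(Y)\geq\E\,\Xi-C\delta^{1/3}-1/n$, where
\[
\Xi=\min_{Z\in\cZ}\max_{W\in\cW}\Big[\langle W,Y\rangle+\frac{\|Z\|_2\langle g,W\rangle+\|W\|_2\langle h,Z\rangle}n\Big].
\]
Let $\Pi_\cC,\Pi_\cD$ be the nearest point projections onto the cones. Put $w_\cD=\|\Pi_\cD g\|_2$ and $w_\cC=\|\Pi_\cC(-h)\|_2$. Both are $1$-Lipschitz, so they have variance at most $1$. By symmetry, the positive and negative parts of a Gaussian Hermitian matrix each carry half of its expected squared norm. Thus
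\[
(\E w_\cD^2,\ \E w_\cC^2)=\begin{cases}(q^2/2,\ p^2)&\text{in case (I)},\\(q^2-1,\ p^2/2)&\text{in case (II)}.\end{cases}
\]
In both cases $\mu:=\E(w_\cD-w_\cC)\geq\eps n/\sqrt2-2\geq0$.

By (G1) and (G2), the event $A=\{w_\cD\geq\frac23q,\ \|\Pi_\cD g\|\leq\frac83\sqrt q\}$ has probability at least $1-Ce^{-cn}$. Put $W_g=\Pi_\cD g/w_\cD$ on $A$, and $W_g=0$ otherwise. Then $W_g\in\cW$. On $A$ we have $\|W_g\|_2=1$ and $\langle g,W_g\rangle=w_\cD$. Also $\langle h,Z\rangle\geq-w_\cC\|Z\|_2$ for all $Z\in\cC$. Choosing $W=W_g$ gives
\[
\Xi\geq\langle W_g,Y\rangle+\frac{\tau\mu1_A-|w_\cD-w_\cC-\mu|}n.
\]
The last term has expectation at least $\tau\eps/2-C/n$. The law of $W_g$ is invariant under unitary conjugation, so $\E W_g$ is a scalar. Its modulus is at most $q^{-1/2}$, because $\|W_g\|_2\leq1$. Hence $\E\langle W_g,Y\rangle\geq-|\tr Y|/\sqrt n$.
\end{proof}

\section{\textbf{The Threshold for Random Multigraphs}}\label{threshold}
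Proposition \ref{gap} concerns matrices with no large eigenvalues, whereas we must exclude all certificates. We do this by showing that a certificate has a substantial part of that kind, and then conditioning on the rest.

\begin{prop}\label{nocert}
There is an absolute constant $C_*$ such that, if $0<\eps\leq1/4$ and $\min(m,n)\geq C_*\eps^{-9}$, then in each case of definition \ref{cases} a certificate exists with probability at most $7e^{-n}$.
\end{prop}
\begin{proof}
Put
\[
\rho=c_*\eps^3,\qquad s=\lfloor c_0n/m\rfloor,\qquad r=\lfloor\rho n\rfloor.
\]
The absolute constant $c_*$ is chosen small, and then $C_*$ is chosen large in terms of $c_*$. No other constant below depends on these two. In particular we have $r-s\geq\rho n/2$. We work on the event $\Omega_1$.

\medskip
\noindent\textbf{Step 1: Decomposing a certificate.}
Every certificate $Z$ satisfies
\begin{equation}\label{cert}
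\Delta(TZ)\leq C\|Z\|_1.
\end{equation}
Indeed, in case (II) the left side is zero. In case (I) it is at most $\|TZ\|_1=\tr TZ$, and \eqref{upper} applies.

Write $Z=\sum_{i=1}^p\lambda_iv_iv_i^*$ with orthonormal $v_i$ and $|\lambda_1|\geq\dots\geq|\lambda_p|$. Let $Z_1,Z_2,Z_3$ be the sums over $i\leq s$, over $s<i\leq r$ and over $i>r$. By lemma \ref{lossless}, \eqref{cert} and \eqref{upper},
\[
\tfrac12\sqrt m\|Z_1\|_1\leq\Delta(TZ)+\|T(Z_2+Z_3)\|_1\leq C\|Z_1\|_1+C\sqrt n\|Z_2+Z_3\|_2.
\]
As $m$ is large, $\|Z_1\|_1\leq C\sqrt{n/m}\,\|Z_2+Z_3\|_2$. So $Z_2+Z_3\neq0$, and we rescale $Z$ to have $\|Z_2+Z_3\|_2=1$. Then, for an absolute constant $L\geq1$,
\begin{equation}\label{shape}
\|Z_1\|_1\leq L\sqrt{n/m},\qquad\|Z_2\|\leq L\sqrt{m/n},\qquad\|Z_3\|\leq2/\sqrt{\rho n}.
\end{equation}
For the second bound, if $s\geq1$ use $\|Z_2\|\leq\|Z_1\|_1/s$ and $s\geq c_0n/(2m)$. If $s=0$, use $\|Z_2\|\leq1$ and $m>c_0n$. The third bound follows from $(r-s)\|Z_3\|^2\leq\|Z_2\|_2^2\leq1$.

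\medskip
\noindent\textbf{Step 2: A net.}
On $\RR^r$ consider the norm
\[
|\lambda|_*=\max\Big\{\frac1L\sqrt{\frac mn}\sum_{i\leq s}|\lambda_i|,\ \Big(\sum_{s<i\leq r}\lambda_i^2\Big)^{1/2}\Big\}.
\]
Let $\Lambda$ be the set of $\lambda$ with $|\lambda|_*\leq1$ and $|\lambda_i|\leq L\sqrt{m/n}$ for $i>s$. Fix a $\rho$-net of $\Lambda$ in this norm, and a $\rho$-net of the isometries $\CC^r\to\CC^p$ in operator norm. Their product $\mathcal N$ is deterministic, and by (G3) we can arrange that
\begin{equation}\label{entropy}
\log|\mathcal N|\leq(r+2pr)\log(3/\rho)\leq C\rho^{2/3}n^2=Cc_*^{2/3}\eps^2n^2.
\end{equation}
A point $(\lambda',v')\in\mathcal N$ defines matrices $Z_1',Z_2'$ by the formulas of step 1, and a projection $P'=v'v'^*$. We have
\begin{equation}\label{smalltrace}
\|Z_1'+Z_2'\|_1\leq L\sqrt{n/m}+\sqrt r\leq2\sqrt{\rho n},
\end{equation}
and the same bound holds for $Z_1+Z_2$.

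By \eqref{shape}, the first $r$ eigenvalues of a rescaled certificate form a point of $\Lambda$. Choose $(\lambda',v')\in\mathcal N$ within $\rho$ of $(\lambda_i)_{i\leq r}$ and of $v=[v_1,\dots,v_r]$, and put $Z_3'=(1-P')Z_3(1-P')$. Since $\|vv^*-P'\|\leq2\rho$, we have
\[
\|Z_1-Z_1'\|_1\leq3\rho L\sqrt{n/m},\qquad\|Z_2-Z_2'\|_2\leq3\rho,\qquad\|Z_3-Z_3'\|_2\leq4\rho.
\]
By \eqref{upper},
\begin{equation}\label{neterror}
\|T(Z_i-Z_i')\|_1\leq C\rho\sqrt n\qquad(i=1,2,3).
\end{equation}

\medskip
\noindent\textbf{Step 3: The part $Z_3$ is not small.}
Fix a point of $\mathcal N$ with $\|Z_2'\|_2\geq1/4$. We apply lemma \ref{conc} with $P$ the projection onto the first $s$ columns of $v'$, and with
\[
Z_0=Z_1',\qquad\cZ=\{Z_2'\},\qquad\cW=\{W\mid\tr W=0,\ \|W\|\leq n^{-1/2}\}.
\]
Here $F(Y)=\Delta(Y+TZ_2')/\sqrt n$. By lemma \ref{fixed}, $f(Y)\geq2c_1$ for all $Y$, where $c_1>0$ is absolute. So
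\begin{equation}\label{headlower}
\Delta\big(T(Z_1'+Z_2')\big)\geq c_1\sqrt n
\end{equation}
on $\Omega_1$, outside an event of probability $e^{-cn^2}$. By \eqref{entropy}, after discarding an event of probability at most $e^{-n}$, this holds at all such points of $\mathcal N$.

Suppose a rescaled certificate has $\|Z_3\|_2\leq1/2$. Then $\|Z_2'\|_2\geq1/4$. Combining \eqref{headlower}, \eqref{neterror}, \eqref{cert}, \eqref{smalltrace} and \eqref{upper} gives
\[
c_1\sqrt n\leq\Delta(TZ)+\|TZ_3\|_1+C\rho\sqrt n\leq C\sqrt n\big(\sqrt\rho+\|Z_3\|_2\big).
\]
As $c_*$ is small, there is an absolute constant $\tau\in(0,1/4]$ such that every rescaled certificate has $\|Z_3\|_2\geq2\tau$. We may assume $4\rho\leq\tau$, so that $\|Z_3'\|_2\geq\tau$.

\medskip
\noindent\textbf{Step 4: Separation.}
For a point of $\mathcal N$, now take
\[
\cZ=\{X\in\cC\mid XP'=0,\ \tau\leq\|X\|_2\leq1,\ \|X\|\leq2/\sqrt{\rho n}\}.
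\]
This compact set contains $(1-P')/\sqrt{p-r}$. Let $\cW$ be as in proposition \ref{gap}. That proposition applies with
\[
\delta=\frac8{\sqrt{\rho m}}\leq\frac{8\eps^3}{\sqrt{c_*C_*}}.
\]
Use lemma \ref{conc} with $P=P'$, $Z_0=Z_1'+Z_2'$ and $t=\tau\eps/4$. By \eqref{upper} and \eqref{smalltrace}, $|\tr TZ_0|\leq C\sqrt{\rho n}$. Hence on $\Omega_1$, outside an event of probability $e^{-c\eps^2n^2}$,
\begin{equation}\label{separation}
\min_{X\in\cZ}\max_{W\in\cW}\langle W,T(Z_1'+Z_2'+X)\rangle\geq\frac{\tau\eps}4-C\Big(\sqrt\rho+\delta^{1/3}+\frac1n\Big).
\end{equation}
By \eqref{entropy} and the choice of $c_*$ and $C_*$, this holds at every point of $\mathcal N$ after discarding a further event of probability at most $e^{-n}$.

Suppose a certificate $Z$ exists on the remaining event. Its matrix $Z_3'$ lies in $\cZ$ by \eqref{shape} and step 3; in case (II) it is positive because $Z$ is. By \eqref{separation} and \eqref{neterror}, some $W\in\cW\subseteq\cD$ satisfies
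\[
\langle W,TZ\rangle\geq\frac{\tau\eps}4-C\Big(\sqrt\rho+\delta^{1/3}+\frac1n\Big).
\]
The right side is positive for $c_*$ small and $C_*$ large. This contradicts the definition of a certificate.
\end{proof}

\subsection*{Random multigraphs:}
Let $M=B(\CC^n)$, $N=B(\CC^m)$ and $1\leq k\leq nm$. The symmetric decomposable multi-relations of dimension $k^2$ correspond bijectively to the $k$-dimensional subspaces $\hat\cK\subseteq\CC^n\otimes\overline{\CC^m}$. We call $V$ \textbf{uniformly random} if this subspace has the unitarily invariant distribution. Equivalently, $\hat\cK$ is the range of
\[
\mathbf G:\CC^k\to\CC^n\otimes\overline{\CC^m},\qquad\mathbf G\xi=\sum_{j=1}^mG_j\xi\otimes\overline{f_j},
\]
where the $G_j$ are now independent $n\times k$ Ginibre matrices. We have
\begin{equation}\label{dictionary}
\mathbf G^*(x\otimes1)\mathbf G=\sum_jG_j^*xG_j,\qquad(id\otimes\tr)(\mathbf GR\mathbf G^*)=\sum_jG_jRG_j^*.
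\end{equation}

\begin{rem}
If $k\geq n$, the underlying single-edged graph of $V$ is almost surely all of $B(\CC^n)$, so $V$ is reflexive. Indeed, $R\mapsto\sum_jG_jRG_j^*$ is onto when $G_1$ has rank $n$ and the other $G_j$ vanish. So it fails to be onto only on a proper real algebraic subset.

On the other hand, a dimension condition valid for every $V$ requires $k>(n-1)m$. For smaller $k$, the space $\hat\cK$ may lie in $v^\perp\otimes\overline{\CC^m}$ for a unit vector $v$, and then $V$ is not reflexive.
\end{rem}

We can now prove the main result.

\begin{thm}\label{main}
There is an absolute constant $C_*$ with the following property. Let $0<\eps\leq1/4$, $\min(m,n)\geq C_*\eps^{-9}$ and $1\leq k\leq nm$. Let $V\subseteq B(\CC^n)\otimes B(\CC^m)^{op}$ be a uniformly random symmetric decomposable multi-relation of dimension $k^2$. Then the following hold with probability at least $1-7e^{-n}$.
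\begin{enumerate}
\item If $k\geq(\sqrt2+\eps)n$, then $V$ is the confusability multigraph of a channel $B(\CC^n)\to B(\CC^m)$. So is every symmetric decomposable multi-relation containing $V$.
\item If $k\leq(\sqrt2-\eps)n$, then no channel $\Phi:B(\CC^n)\to B(\CC^m)$ satisfies $\tilde S_\Phi\subseteq V$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Keep the first $q=\lceil(\sqrt2+\eps)n\rceil$ columns of each $G_j$, and use the adjoints of these matrices to define $\Psi$ and $T$ in case (I). By proposition \ref{nocert}, we may assume that there is no certificate.

Let $V'\supseteq V$ be symmetric and decomposable. Let $x=x^*$ satisfy $1_{V'}(x\otimes1)1_{V'}\geq0$ and $\tr x\leq0$. Compressing and using \eqref{dictionary} gives $\Psi(x)\geq0$. The matrix $Z=x-(\tr x/n)1$ is traceless and $Z\geq x$. So $n\sqrt m\,TZ=\Psi(Z)\geq0$, and hence $Z=0$. Thus $x=t1$ with $t\leq0$ and $t1_{V'}\geq0$, which forces $x=0$. By theorem \ref{criterion}, $V'$ is the confusability multigraph of a channel.

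(2) Append independent columns to each $G_j$ until there are $p=\lfloor(\sqrt2-\eps)n\rfloor$ of them. This can only enlarge $V$, so we may assume $k=p$. Use the $G_j$ to define $\Psi$ and $T$ in case (II).

Suppose a channel with Kraus operators $E_i$ has its multigraph in $V$. Then $\hat E_i=\mathbf G\xi_i$ for some $\xi_i\in\CC^k$. By \eqref{dictionary}, the positive matrix $Z=\sum_i\xi_i\xi_i^*$ satisfies $\Psi(Z)=\sum_iE_i^*E_i=1$. So $Z\neq0$ and $TZ\in\RR1$, that is, $Z$ is a certificate. By proposition \ref{nocert}, this has probability at most $7e^{-n}$.
\end{proof}

\begin{rem}
Let $M=\bigoplus_aB(\CC^{n_a})$ and $N=B(\CC^m)$, with $m$ and all $n_a$ at least $C_*\eps^{-9}$. Choose the component of $\cK$ in $B(\CC^{n_a},\CC^m)$ uniformly among subspaces of dimension $k_a$. By remark \ref{split} and theorem \ref{main}, the following holds with probability at least $1-7\sum_ae^{-n_a}$. The multigraph $V_\cK$ comes from a channel if $k_a\geq(\sqrt2+\eps)n_a$ for all $a$, and it does not if $k_a\leq(\sqrt2-\eps)n_a$ for some $a$.

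Some lower bound on $m$ is needed in theorem \ref{main}: for $m=1$, the multigraph with $k=n$ is that of the trace, which is a channel. We do not determine the exact threshold for a fixed $m\geq2$, and we do not claim that the exponent $9$ is optimal.
\end{rem}

\end{document}
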